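# Near-Minimum Counterfactual Explanations of the Shapley Value for Information-Matrix Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation of the Shapley value, as introduced by Si and Pei, is a smallest set of data entries whose transfer from owner $A$ to owner $B$ reverses their ranking. Their algorithm has no approximation guarantee. We determine the cost of a guarantee when the utility is an arbitrary nondecreasing function of the $d\times d$ information matrix $\sum x_ix_i^\top$. Examples are the information gain and the negated expected error of Bayesian linear regression.

Suppose that $A$ has $m$ entries, shared with no other owner. We find a transfer that strictly reverses the ranking and whose size is within a factor $3d$ of the minimum, using $\lceil\log_2m\rceil$ Shapley comparisons. A factor $\alpha\in[2,3d]$ takes $m^{O(d/\alpha)}$ comparisons, and a factor $1+\varepsilon\le2$ takes $m^{O(d/\varepsilon^2)}$. For black-box utilities and factors between $1+d^{-1/3}$ and $d/2$, both exponents are optimal up to constants, already with two owners and $m=\Theta(d^2)$. The upper bounds follow from a container theorem for sums of positive semidefinite matrices.

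## 1 Introduction

Data markets often divide revenue by the Shapley value, and an owner who earns less than a rival will want to know why. Si and Pei [21] proposed to answer with a counterfactual: the fewest entries that the rival would have to hand over for the ranking to change. They showed that this problem is NP-hard and designed a greedy heuristic, SV-Exp. They named the cost of retraining as its main limitation, and they asked about coherent explanations and about other valuation rules.

This leaves a basic question open: **how many Shapley comparisons does it take to find a provably small explanation?**

The guarantee matters because the size of the explanation is part of its message. Suppose that two hospitals contribute records to a regression study, and a method reports that the first must give up half of its records to fall behind. We would conclude that its advantage is broad. That conclusion is wrong if two records would have been enough, and a greedy search can make exactly this mistake (Example 1).

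We answer the question for utilities that depend on a dataset through its information matrix and do not decrease when that matrix grows. We assume no smoothness, concavity or submodularity. For $m$ unshared entries with $d$ features, the results are as follows. The lower bounds are for black-box utilities, and the first two use $m=\Theta(d^2)$.

| Approximation factor | Sufficient | Necessary |
|---|---|---|
| $3d$ | $\lceil\log_2 m\rceil$ | |
| $\alpha\in[2,3d]$ | $m^{O(d/\alpha)}$ | $m^{\Omega(d/\alpha)}$, if $\alpha\le d/2$ |
| $1+\varepsilon\le2$ | $m^{O(d/\varepsilon^2)}$ | $m^{\Omega(d/\varepsilon^2)}$, if $\varepsilon\ge d^{-1/3}$ |
| $1$ | $2^m$ | $2^{\Omega(m)}$, even for $d=3$ |

Only the size is approximate. The ranking is reversed exactly, however narrow the margin of the optimal explanation. The candidate sets depend only on the features of $A$'s entries. One list, computed without evaluating the utility, therefore serves every buyer, every rival and every semivalue.

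The main step is to show that a short list of slightly larger sets dominates every $k$-subset in the positive semidefinite order. Spectral approximation does not suffice for this. A small relative error in the matrix that is transferred can be an enormous relative error in the matrix that stays behind. Nor can an approximate solution simply be scaled up, since each entry can be moved only once. We use a dual price to separate scarce entries from replaceable ones, and we show that each of the two parts has a short description.

Section 2 formulates the problem and states the upper bounds, which Section 3 proves. Section 4 proves the lower bounds. Sections 5 and 6 discuss related work and limitations, and Section 7 concludes.

## 2 Problem Formulation and Main Results

Each data entry $i$ has a known positive semidefinite $d\times d$ matrix $X_i$. The main case is that of **rank-one entries**, where $X_i=x_ix_i^\top$ for a feature vector $x_i$. The **information matrix** of a dataset $T$ is $M(T)=\sum_{i\in T}X_i$. We write $M\succeq M'$ when $M-M'$ is positive semidefinite.

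An **information-matrix utility** has the form $U(T)=f(M(T))$, where $f(M)\ge f(M')$ whenever $M\succeq M'$. Examples include:

- the information gain $\frac12\log\det(I+M/\sigma^2)$ and the volume $\sqrt{\det M}$, both used in data valuation [22, 23];
- the negated expected test error $-\operatorname{tr}\big(\Sigma(I+M/\sigma^2)^{-1}\big)$ of Bayesian linear regression, with test covariance $\Sigma$;
- the same criteria for the Fisher information of logistic regression at a fixed parameter;
- any nondecreasing function of the numbers of entries of $d$ types.

There are $n\ge2$ owners, and $A$ has a larger Shapley value than $B$. We write $A=\{1,\dots,m\}$ with $m\ge2$, and we assume that no other owner holds an entry of $A$. Section 6 treats shared entries.

Let $\Psi(\Delta)$ be the Shapley value of $A$ minus that of $B$ after $\Delta\subseteq A$ is transferred. The difference formula in [21, Theorem 2], which goes back to [15], can be written as
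$$
\Psi(\Delta)=\mathbb E_{\mathcal S}\big[U(\mathcal S\cup(A\setminus\Delta))-U(\mathcal S\cup B\cup\Delta)\big].\tag{1}
$$
Here $\mathcal S$ is the data of a random coalition of the other owners. The number of its members is uniform in $\{0,\dots,n-2\}$, and the coalition is uniform given that number.

Call $\Delta$ a **reversal** if $\Psi(\Delta)<0$. Monotonicity gives $\Psi(A)\le-\Psi(\emptyset)<0$, so reversals exist. Let $\mathrm{OPT}$ be the size of a smallest one. A **comparison** tests whether a given set is a reversal. It can be made exactly with $2^{n-1}$ utility evaluations.

**Example 1.** Let $A$ hold three copies of $e_1$ and $m-3$ copies of $e_2$ in $\mathbb R^2$. Let $B$ be empty and the only other owner, and let $f(M)=2\cdot\mathbf 1[M_{11}\ge2]+M_{22}/m$. Moving two copies of $e_1$ is a reversal. Moving one changes nothing, while each copy of $e_2$ helps a little. The greedy rule of SV-Exp, even with exact values, therefore moves $m-1$ entries.

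Say that $C\subseteq A$ **dominates** $\Delta$ if $M(C)\succeq M(\Delta)$.

**Lemma 1 (Domination).** *If $C$ dominates $\Delta$, then $\Psi(C)\le\Psi(\Delta)$ for every information-matrix utility.*

*Proof.* The two datasets in (1) have matrices $M(\mathcal S)+M(A)-M(\Delta)$ and $M(\mathcal S\cup B)+M(\Delta)$. Replacing $\Delta$ by $C$ can only decrease the first and increase the second. ∎

The following theorem is our main result. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Theorem 1 (Spectral Containers).** *Let $X_1,\dots,X_m$ be positive semidefinite $d\times d$ matrices.*

*(a) There are nested sets $A_1\subseteq\dots\subseteq A_m\subseteq A$ such that $|A_k|\le3dk$ and $A_k$ dominates every $k$-subset of $A$.*

*(b) For every $k$ and $0<\varepsilon\le1$, there is a list of $m^{O(d/\varepsilon^2)}$ sets of size at most $(1+\varepsilon)k$ such that every $k$-subset is dominated by one of them.*

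*(c) If the entries have rank one, then for every $k$ and $2\le\alpha\le3d$ there is such a list of $m^{O(d/\alpha)}$ sets of size at most $\alpha k$.*

The proof is constructive. For integer inputs, each candidate takes an expected polynomial number of matrix operations and at most one semidefinite program.

**Corollary 1 (Near-Minimum Explanations).** *Suppose that $A$'s entries are unshared. For every information-matrix utility, one can find a reversal of size at most*

- *$3d\cdot\mathrm{OPT}$, with $\lceil\log_2m\rceil$ comparisons;*
- *$(1+\varepsilon)\mathrm{OPT}$, with $m^{O(d/\varepsilon^2)}$ comparisons, for $0<\varepsilon\le1$;*
- *$\alpha\cdot\mathrm{OPT}$, with $m^{O(d/\alpha)}$ comparisons, for rank-one entries and $2\le\alpha\le3d$.*

*Proof.* By Lemma 1, $\Psi(A_k)$ is nonincreasing in $k$ and is negative for $k\ge\mathrm{OPT}$. Binary search gives the first claim. For the others, test the lists for all $k$ and return the smallest reversal. The list for $k=\mathrm{OPT}$ contains one, by Lemma 1. ∎

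With many owners, sampling can replace exact comparisons, at the price of a margin.

**Corollary 2 (Sampled Comparisons).** *Suppose in addition that $U$ takes values in $[0,1]$ and that some $k$-set has $\Psi\le-\gamma<0$. Let $\mathcal C$ consist of the sets from one part of Theorem 1, over all sizes, and let $\alpha$ be the factor of that part. Then $\lceil8\gamma^{-2}\ln(2|\mathcal C|/\delta)\rceil$ sampled coalitions suffice to select from $\mathcal C$ a reversal of size at most $\alpha k$, with probability at least $1-\delta$.*

*Proof.* By Hoeffding's inequality, with probability at least $1-\delta$ every estimate of (1) on $\mathcal C$ has error less than $\gamma/2$. Return the smallest candidate whose estimate is at most $-\gamma/2$. ∎

## 3 Approximation Methods

For a vector $v$ of weights, write $M(v)=\sum_iv_iX_i$ and $|v|=\sum_iv_i$. Let $\langle P,X\rangle=\operatorname{tr}(PX)$. For $N\succ0$, the **leverage** of entry $i$ is $\ell_i(N)=\langle N^{-1},X_i\rangle$.

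The eigenvalues of $N^{-1/2}X_iN^{-1/2}$ are nonnegative and sum to $\ell_i(N)$. Hence $X_i\preceq\ell_i(N)N$. Also, whenever $1+s\,\ell_i(N)>0$,
$$
N+sX_i\succ0\quad\text{and}\quad\det(N+sX_i)\ge(1+s\,\ell_i(N))\det N.\tag{2}
$$

To avoid singular matrices, fix $\zeta>0$ so small that, for all $C,\Delta\subseteq A$,
$$
M(C)+2m\zeta I\succeq M(\Delta)\quad\Longrightarrow\quad M(C)\succeq M(\Delta).\tag{3}
$$
Such a $\zeta$ exists because there are finitely many pairs. If the $X_i$ have integer coefficients of absolute value at most $\Lambda$, then $\zeta=(2md\Lambda)^{-d-1}$ works. Indeed, the nonzero eigenvalues of $M(C)-M(\Delta)$ have absolute value at most $md\Lambda$, and their product is a nonzero integer.

### 3.1 Ranking the Entries by Peeling

The first tool is a variant of the local search for volumetric spanners [6, 14].

**Lemma 2 (Spanner).** *Let $W\succ0$, $R\subseteq A$ and $0<\eta\le1$. There is $L\subseteq R$ such that, with $N=W+M(L)$,*
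$$
\ell_i(N)\le\eta\ \ (i\in R\setminus L),\qquad\ell_i(N)\ge\eta/3\ \ (i\in L).
$$
*In particular, $\eta|L|/3\le\langle N^{-1},M(L)\rangle\le d$.*

*Proof.* Start with $L=\emptyset$. While some entry violates its condition, add it or remove it. By (2), an addition multiplies $\det N$ by at least $1+\eta$, and a removal by at least $1-\eta/3$. Removals never outnumber additions, and $(1+\eta)(1-\eta/3)\ge1+\eta/3$. Since $\det N\le\det(W+M(R))$, the process stops. ∎

We call $L$ an $\eta$-spanner of $R$ over $W$. To **peel** with parameter $\eta$, let the layer $L_j$ be an $\eta$-spanner of $A\setminus(L_1\cup\dots\cup L_{j-1})$ over $\zeta I$, for $j=1,2,\dots$

*Proof of Theorem 1(a).* Peel with $\eta=1$ and put $A_k=L_1\cup\dots\cup L_k$, so that $|A_k|\le3dk$. Let $|\Delta|=k$. At least $k-|\Delta\cap A_k|=|\Delta\setminus A_k|$ of these layers miss $\Delta$. Match each $i\in\Delta\setminus A_k$ to its own such layer $L_j$. Then $X_i\preceq\zeta I+M(L_j)$. Summing gives $M(\Delta)\preceq M(A_k)+k\zeta I$, and (3) applies. ∎

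### 3.2 Prices: the Framework

Better factors require candidates that adapt to $\Delta$. The natural device is a price matrix $P\succeq0$, under which entry $i$ is worth $\tau_i=\langle P,X_i\rangle$. The next statement follows the classical description of optimal designs with bounded density [13].

**Proposition 1 (Coherent Explanations).** *Every $k$-set $\Delta$ is dominated by a set $C$ with $|C|\le k+d(d+1)/2$ such that, for some $P\succeq0$,*
$$
\{i:\tau_i>1\}\subseteq C\subseteq\{i:\tau_i\ge1\}.
$$

*Proof.* Minimize $|w|$ over $w\in[0,1]^m$ subject to $M(w)+\zeta I\succeq M(\Delta)$. The indicator of $\Delta$ is strictly feasible, so there is a Lagrange multiplier $P\succeq0$. An optimal $w$ has $w_i=1$ when $\tau_i>1$ and $w_i=0$ when $\tau_i<1$.

Consider the polytope of all $w'\in[0,1]^m$ that agree with $w$ on these coordinates and have $M(w')=M(w)$. Taking the inner product with $P$ shows that $|w'|=|w|\le k$. A vertex has at most $d(d+1)/2$ fractional coordinates. Let $C$ be its support and use (3). ∎

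For rank-one entries, a near-minimum explanation can thus be taken to consist of the entries outside an ellipsoid, possibly degenerate, and some entries on its boundary. But $P$ has about $d^2/2$ parameters, and a small error in $P$ can admit many extra entries. The rest of this section replaces $P$ by a much shorter description, which we call a **fingerprint**.

**Theorem 2 (Fingerprints).** *Let $1\le k\le m$ and $1/m\le\varepsilon\le1/2$, and let $t\in\{0,\dots,k\}$. If $t=0$, put $r=d$. If $t\ge1$, put $r=k/t$ and assume that the entries have rank one. Then every $k$-set is dominated by a member of a list of $m^{O(r/\varepsilon^2)}$ sets, each of size at most*
$$
(1+3\varepsilon)k+21td+c_0r/\varepsilon,
$$
*where $c_0\ge1$ is an absolute constant.*

*Proof of Theorem 1(b, c) from Theorem 2.* For (b), if $k<16c_0d/\varepsilon^2$, list all $k$-sets. Otherwise $\varepsilon/4\ge1/m$, and we apply Theorem 2 with $t=0$ and accuracy $\varepsilon/4$.

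For (c), if $\alpha\le5+4c_0$, use (b) with $\varepsilon=1$. If $k\le42d/\alpha$, list all $k$-sets. In the remaining case, take $\varepsilon=1/2$ and $t=\lfloor\alpha k/(42d)\rfloor$. Then $1\le t\le k$ and $r\le\min(k,84d/\alpha)$. The size is at most $(5/2+2c_0)k+\alpha k/2\le\alpha k$. ∎

### 3.3 Describing Prices and Weights by Few Entries

We need three more tools. The first compresses a price matrix, using the log-determinant divergence from metric learning [11].

**Lemma 3 (Compressing Prices).** *Let $\Theta_0\succ0$, $P\succeq0$ and $0<\theta\le1/2$. There is a list of at most $\langle P,\Theta_0\rangle/\theta^2$ pairs $(i,s)\in A\times\{\pm1\}$ with the following property. Start from $\Theta=\Theta_0$ and apply*
$$
\Theta\leftarrow\Theta+\frac{s\theta}{\ell_i(\Theta)}X_i\tag{4}
$$
*for each pair in turn. The final $\Theta$ is positive definite and satisfies, for every $i$,*
$$
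\big|\tau_i+\ell_i(\Theta_0)-\ell_i(\Theta)\big|\le2\theta\,\ell_i(\Theta).
$$

*Proof.* Put $G=P+\Theta_0^{-1}$ and $g_i=\langle G,X_i\rangle=\tau_i+\ell_i(\Theta_0)$. The potential
$$
\Phi(\Theta)=\langle G,\Theta\rangle-\log\det(G\Theta)-d
$$
is nonnegative, because $\lambda-\log\lambda-1\ge0$ for $\lambda>0$. Since $\det(G\Theta_0)\ge1$, we have $\Phi(\Theta_0)\le\langle P,\Theta_0\rangle$.

Suppose that some $i$ violates the claim. Write $\ell=\ell_i(\Theta)$, which is positive, and apply (4) with $s=\operatorname{sign}(\ell-g_i)$. By (2), $\Theta$ stays positive definite and $\Phi$ changes by at most
$$
s\theta g_i/\ell-\log(1+s\theta)\le s\theta(g_i/\ell-1)+\theta^2\le-\theta^2.
$$
This bounds the number of updates. ∎

The update (4) does not involve $P$, so the list alone is enough to replay it.

The second tool rounds weights to a set while controlling the matrix from below, in the spirit of [1, 16].

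**Lemma 4 (Rounding).** *For $y\in[0,1]^m$ and $Y_0\succ0$, there is a subset $Z$ of the support of $y$ with*
$$
M(Z)\succeq M(y)-Y_0,\qquad|Z|\le|y|+\langle Y_0^{-1},M(y)\rangle+1.
$$

*Proof.* Process the entries in order. Just before entry $i$, let
$$
Y=Y_0+\sum_{j<i}(\mathbf 1[j\in Z]-y_j)X_j .
$$
Put $i$ in $Z$ with probability $p=\min\{1,\,y_i(1+\ell_i(Y))\}$. We show that $Y$ stays positive definite and that the conditional expectation of $Y^{-1}$ does not increase.

This is clear if $p=1$. Otherwise $y_i\ell_i(Y)<1$. Choose coordinates in which $Y=I$ and $X_i$ is diagonal. For a diagonal coefficient $\lambda\le\ell_i(Y)$ of $X_i$, the corresponding coefficient of the new $Y$ is positive, and its reciprocal has expectation
$$
\frac p{1+(1-y_i)\lambda}+\frac{1-p}{1-y_i\lambda}.
$$
This expression is nonincreasing in $p$. It equals $1$ at $p=y_i(1+(1-y_i)\lambda)$, and our $p$ is at least that large.

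Hence $\mathbb E\,Y^{-1}\preceq Y_0^{-1}$ throughout, and $\mathbb E|Z|\le\sum_iy_i(1+\ell_i(Y_0))$. The matrix inequality holds in every run, since the final $Y$ is positive definite. By Markov's inequality, a run meets the size bound with probability at least $1/(m+1)$. ∎

The third tool is the two-sided version. It is essentially the online form [10] of the Batson–Spielman–Srivastava sparsifier [4]. We include the proof because we need discrete weights.

**Lemma 5 (Compressing Weights).** *Let $v\in[0,1]^m$, $Y_0\succ0$ and $0<\delta\le1$. There is a vector $z$ with at most $1+8\langle Y_0^{-1},M(v)\rangle/\delta$ nonzero coordinates such that*
$$
\pm\big(M(z)-M(v)\big)\preceq\delta M(v)+Y_0 .
$$
*Each nonzero $z_i$ equals $v_i/p_i$ for some $p_i\in\{1/m,2/m,\dots,1\}$.*

*Proof.* Just before entry $i$, let
$$
Y_\pm=Y_0+\sum_{j<i}\big(\delta v_j\pm(z_j-v_j)\big)X_j,\qquad\ell=\ell_i(Y_+)+\ell_i(Y_-).
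$$
Let $p_i$ be the least positive multiple of $1/m$ that is at least $\min\{1,4v_i\ell/\delta\}$. Set $z_i=v_i/p_i$ with probability $p_i$, and $z_i=0$ otherwise.

If $p_i=1$, neither matrix decreases. Otherwise fix a sign and diagonalize as in Lemma 4. A diagonal coefficient becomes $1+\xi$, where $\xi=(\delta v_i\pm(z_i-v_i))\lambda$ and $v_i\lambda/p_i\le\delta/4$. Thus
$$
|\xi|\le\tfrac12,\qquad\mathbb E\xi=\delta v_i\lambda,\qquad\mathbb E\xi^2\le v_i^2\lambda^2/p_i\le\delta v_i\lambda/4.
$$
It follows that $\mathbb E(1+\xi)^{-1}\le1-\mathbb E\xi+2\mathbb E\xi^2\le1$.

So both matrices stay positive definite, which gives the matrix inequalities, and $\mathbb E\,Y_\pm^{-1}\preceq Y_0^{-1}$. The expected number of nonzero coordinates is at most $\sum_i\big(1/m+8v_i\ell_i(Y_0)/\delta\big)$. ∎

### 3.4 The Container Algorithm

#### 3.4.1 Framework

Fix $k,\varepsilon,t,r$ as in Theorem 2, and put
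$$
\theta=\varepsilon/12,\qquad\delta=\varepsilon/15,\qquad\beta=1+\varepsilon/2.
$$
Peel $t$ layers with $\eta=1/6$. Let $C_0$ be their union and let $R=A\setminus C_0$. Then $|C_0|\le18td$.

A fingerprint has four parts:

- a set $L'$, obtained by deleting $O(r)$ entries from one layer, or $L'=\emptyset$ if $t=0$;
- a set $F\subseteq R$ of $O(r)$ entries;
- a list of $O(r/\varepsilon^2)$ pairs $(i,s)$;
- a vector $z$ with $O(r/\varepsilon^2)$ nonzero coordinates, each a ratio of two integers in $\{1,\dots,2m\}$.

Since $r\ge1$, there are $m^{O(r/\varepsilon^2)}$ fingerprints. We run Algorithm 1 on each one. We discard a run if a step is undefined or if its output exceeds the size bound of Theorem 2.

> **Algorithm 1: From a fingerprint to a candidate**
>
> *Phase 1: scarce entries*
>
> 1. Set $\Theta_0=\zeta I+M(L')+M(F)$. Replay the listed updates (4) to obtain $\Theta$.
> 2. Set $H=F\cup\{i\in R:\ \ell_i(\Theta_0)>1\ \text{ or }\ \ell_i(\Theta)-\ell_i(\Theta_0)>1+\varepsilon/2\}$.
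>
> *Phase 2: replaceable entries*
>
> 3. If $t\ge1$, let $C_1$ be a $(1/t)$-spanner of $R\setminus H$ over $\zeta I$. Otherwise let $C_1=\emptyset$. Set $N=\zeta I+M(C_1)$ and $R'=R\setminus(H\cup C_1)$.
> 4. Minimize $|y|$ over $y\in[0,1]^{R'}$ subject to $M(y)+\beta N\succeq\frac{\beta}{1+2\delta}\big(M(z)+N\big)$.
> 5. Round $y$ to a set $Z$ by Lemma 4, with $Y_0=\delta\big(M(y)+\beta N\big)$.
> 6. Output $C=C_0\cup H\cup C_1\cup Z$.

Ties in the spanner search are broken by a fixed rule. To prove Theorem 2, we fix a $k$-set $\Delta$ and construct a fingerprint whose output is small and dominates $\Delta$.

#### 3.4.2 Phase 1

**Lemma 6 (Separating the Scarce Entries).** *The first three parts of the fingerprint can be chosen so that some $v\in[0,1-\varepsilon]^{R\setminus H}$ satisfies*
$$
M(C_0\cup H)+M(v)+m\zeta I\succeq M(\Delta),\tag{5}
$$
$$
(1-\varepsilon)|H\setminus F|+|v|\le(1+\varepsilon^2)k.\tag{6}
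$$

*Proof.* **A price with a gap.** Define the convex cost $c(a)=a+\varepsilon\max\{0,a-(1-\varepsilon)\}$. It has slope $1$ on $[0,1-\varepsilon]$ and slope $1+\varepsilon$ on $[1-\varepsilon,1]$. Let $w$ solve
$$
\min_{w\in[0,1]^R}\ \sum_{i\in R}c(w_i)\quad\text{subject to}\quad M(w)+M(C_0)+m\zeta I\succeq M(\Delta).
$$
The indicator of $\Delta\setminus C_0$ is strictly feasible and costs at most $(1+\varepsilon^2)k$. Hence $|w|\le(1+\varepsilon^2)k$. By Slater's condition, there is $P\succeq0$ such that $w$ minimizes the Lagrangian
$$
\sum_{i\in R}c(a_i)-\big\langle P,\ M(a)+M(C_0)+m\zeta I-M(\Delta)\big\rangle
$$
over $a\in[0,1]^R$, and this minimum equals the optimal cost. Each $w_i$ therefore minimizes $c(a)-\tau_ia$ on $[0,1]$, so
$$
\tau_i>1\ \Rightarrow\ w_i\ge1-\varepsilon,\qquad\tau_i<1+\varepsilon\ \Rightarrow\ w_i\le1-\varepsilon.\tag{7}
$$
Because the two conditions overlap, an approximate price will be enough to classify every entry.

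The optimal cost is nonnegative. Evaluating the Lagrangian at the indicator of $\Delta\setminus C_0$ gives
$$
\langle P,M(C_0\setminus\Delta)\rangle+m\zeta\operatorname{tr}P\le2k.\tag{8}
$$
In particular, $\zeta\operatorname{tr}P\le2$.

**A cheap starting matrix.** If $t=0$, put $L'=\emptyset$. If $t\ge1$, then by (8) some layer $L_j$ satisfies
$$
|L_j\cap\Delta|+\langle P,M(L_j\setminus\Delta)\rangle\le3k/t=3r,
$$
and we put $L'=L_j\setminus\Delta$. In both cases, let $F$ be a $1$-spanner of $\{i\in R:\tau_i\le2\}$ over $\zeta I+M(L')$.

We claim that $|F|\le18r$. For $t=0$, Lemma 2 gives $|F|\le3d$. For $t\ge1$, choose coordinates in which $\zeta I+M(L_j)$ is the identity. In these coordinates, let $E_-=M(L_j\cap\Delta)$ and $E_+=M(F)$, so that $\Theta_0=I-E_-+E_+$.

Each entry of $L_j$ has rank one and is at most $I$, so $\operatorname{tr}E_-\le3r$. This is the only use of the rank assumption. Since $L_j$ is a $(1/6)$-spanner of a set containing $R$, we have $\operatorname{tr}E_+\le|F|/6$. Using Lemma 2, $\Theta_0\preceq I+E_+$ and $I-E_-\succeq0$, we obtain
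$$
\begin{aligned}
|F|/3&\le\langle\Theta_0^{-1},E_+\rangle=d-\langle\Theta_0^{-1},I-E_-\rangle\\
&\le d-\langle(I+E_+)^{-1},I-E_-\rangle\\
&=\langle(I+E_+)^{-1},E_++E_-\rangle\le|F|/6+3r.
\end{aligned}
$$
This proves the claim. Back in the original coordinates, it follows that
$$
\langle P,\Theta_0\rangle\le2+3r+2|F|=O(r).
$$

**Classifying the entries.** Take the list from Lemma 3, which has length $O(r/\varepsilon^2)$. Consider $i\in R\setminus F$ and write $\ell=\ell_i(\Theta_0)$. There are three cases.

- If $\ell>1$, then $i\in H$, and $\tau_i>2$ by the choice of $F$.
- If $\ell\le1$ and $i\in H$, then $\tau_i>(1-2\theta)(1+\varepsilon/2+\ell)-\ell\ge1+\varepsilon/2-6\theta=1$.
- If $i\notin H$, then $\ell\le1$ and $\tau_i\le(1+2\theta)(1+\varepsilon/2+\ell)-\ell<1+\varepsilon$.

By (7), $w_i\ge1-\varepsilon$ on $H\setminus F$ and $w_i\le1-\varepsilon$ on $R\setminus H$. Let $v$ be the restriction of $w$ to $R\setminus H$. Feasibility of $w$ gives (5), and the bound on $|w|$ gives (6). ∎

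#### 3.4.3 Phase 2

The vector $v$ leaves unused capacity in every remaining entry. We use that capacity to absorb the errors of compression and rounding.

**Lemma 7 (Covering the Replaceable Entries).** *For $H$ and $v$ from Lemma 6, the vector $z$ can be chosen so that*
$$
M(C_1\cup Z)+\zeta I\succeq M(v),\qquad|Z|\le\beta|v|+O(r/\varepsilon).
$$

*Proof.* Restrict $v$ to $R'$ and round its coordinates up to multiples of $1/(2m)$. Call the result $\bar v$. Since $\varepsilon\ge1/m$, we have $\bar v_i\le1-\varepsilon/2$. By (6), $\beta|\bar v|\le\beta(|v|+1/2)\le4k$.

Every nonnegative $a$ on $R'$ with $|a|\le4k$ satisfies
$$
\big\langle(M(a)+N)^{-1},M(a)\big\rangle\le4r.\tag{9}
$$
For $t=0$, the left side is at most $d$. For $t\ge1$, it is at most $\sum_ia_i\ell_i(N)\le4k/t$.

Put $K=M(\bar v)+N$, and obtain $z$ from Lemma 5 applied to $\bar v$ with $Y_0=\delta K$. By (9), $z$ has $O(r/\varepsilon^2)$ nonzero coordinates, and they have the form allowed in a fingerprint. Moreover,
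$$
(1-2\delta)K\preceq M(z)+N\preceq(1+2\delta)K.
$$

The vector $\beta\bar v$ lies in $[0,1]^{R'}$ and, by the upper inequality, is feasible in line 4. The optimum $y$ therefore has $|y|\le\beta|\bar v|$. By the lower inequality,
$$
M(y)+\beta N\succeq\beta(1-4\delta)K.
$$
Lemma 4 and (9) now give $|Z|\le|y|+4r/\delta+1$, which is the size bound. They also give
$$
M(Z)+\beta N\succeq(1-\delta)\big(M(y)+\beta N\big)\succeq\beta(1-5\delta)K\succeq K,
$$
because $(1+\varepsilon/2)(1-\varepsilon/3)\ge1$. Thus $M(\bar v)\preceq M(Z)+(\varepsilon/2)N$.

The part of $v$ on $C_1$ contributes at most $(1-\varepsilon)N$. Adding the two parts gives $M(v)\preceq M(Z)+N$, as required. ∎

*Proof of Theorem 2.* Use the fingerprint from Lemmas 6 and 7. The four parts of the output $C$ are disjoint, so $M(C)+(m+1)\zeta I\succeq M(\Delta)$. By (3), $C$ dominates $\Delta$.

We have $|C_0|+|C_1|\le21td$, $|F|=O(r)$ and $\beta\le1/(1-\varepsilon)$. Hence (6) gives
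$$
|C|\le\frac{1+\varepsilon^2}{1-\varepsilon}\,k+21td+O(r/\varepsilon).
$$
For $\varepsilon\le1/2$, the coefficient of $k$ is at most $1+3\varepsilon$. ∎

## 4 Lower Bounds

We now show that adaptivity and randomness cannot improve the exponents. The algorithm knows all feature vectors and may evaluate the utility on any dataset. With two owners, a comparison costs two evaluations, so the bounds also apply to comparisons.

**Theorem 3 (Optimality).** *Let $d$ be sufficiently large and $1+d^{-1/3}\le\alpha\le d/2$. There is a two-owner market with unshared rank-one entries and $d^2/5\le m\le d^2$ with the following property. Suppose that a randomized algorithm, for every black-box information-matrix utility with $\Psi(\emptyset)>0$, returns a reversal of size at most $\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$. Then its worst-case number of evaluations is*
$$
m^{\Omega\left(d\alpha/(\alpha-1)^2\right)}.
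$$
*For $\alpha=1$ and $d=3$, there is such a market for every large $m$ that requires $2^{\Omega(m)}$ evaluations.*

*Proof.* Give $B$ a single entry $b$ with feature vector $e_d$. The vectors of $A$ will lie in the first $d-1$ coordinates and will all have the same nonzero length. Suppose that $1\le k\le\alpha k<m$ and that a random $k$-set $\Delta^*\subseteq A$ satisfies
$$
\Pr[C\text{ dominates }\Delta^*]\le\pi\quad\text{for every fixed }C\text{ with }|C|\le\alpha k.\tag{10}
$$
Define
$$
U(T)=\mathbf 1[T\cap A\ne\emptyset]+2\cdot\mathbf 1[b\in T]\cdot\mathbf 1\big[\,|T\cap A|>\alpha k\ \text{ or }\ M(T\cap A)\succeq M(\Delta^*)\,\big].
$$
This is an information-matrix utility. The last diagonal coefficient of $M(T)$ detects $b$, the leading block gives $M(T\cap A)$, and the trace of that block is proportional to $|T\cap A|$.

We have $\Psi(\emptyset)=1$. A set of size at most $\alpha k$ is a reversal exactly when it dominates $\Delta^*$, so $\mathrm{OPT}\le k$.

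Fix the coins of an algorithm that makes at most $Q$ evaluations. Run it on the utility in which the domination clause is always false. This fixes its queries and its output independently of $\Delta^*$. By (10), with probability at least $1-(Q+1)\pi$ the real run is the same and fails. Hence $Q\ge2/(3\pi)-1$. It remains to arrange (10) in three cases.

**Case $\alpha\ge3/2$.** Take $m=d^2$ unit vectors in $\mathbb R^{d-1}$, any $d-1$ of which are independent. Let $k=\lfloor(d-2)/\alpha\rfloor\ge d/(4\alpha)$, and let $\Delta^*$ be uniform. A set of at most $d-2$ of the vectors spans no other one, so it dominates $\Delta^*$ only if it contains $\Delta^*$. Thus (10) holds with $\pi=(d/m)^k=m^{-k/2}$.

**Case $\alpha=1+\varepsilon$ with $d^{-1/3}\le\varepsilon<1/2$.** We use a one-sided version of the rigidity of sparse graphs [9]. Let $h=\lfloor(d-1)/2\rfloor$. The entries are the $m=h^2$ edges $uv$ of the complete bipartite graph $K_{h,h}$, with vectors $e_u-e_v$.

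Put $D=\lfloor1/(4\varepsilon^2)\rfloor$ and $s=\lfloor h/D\rfloor\ge d^{1/3}$. Choose $D$ disjoint groups of $s$ vertices on each side. Let $\Delta^*$ consist of an independent uniform perfect matching between each left group and each right group. Its degrees are at most $D$, and $k=D^2s=\Theta(d/\varepsilon^2)$.

Suppose that $|C|\le(1+\varepsilon)k$ and $E=M(C)-M(\Delta^*)\succeq0$. Then $\operatorname{tr}E\le2\varepsilon k$. Let $J=\Delta^*\setminus C$. We have $E_{uv}=1$ for $uv\in J$, and $E_{vv'}=0$ for distinct vertices on the same side. Testing $E$ on the vector $e_u-D^{-1/2}\sum_{v:uv\in J}e_v$ gives
$$
0\le E_{uu}-\frac{2\deg_J(u)}{\sqrt D}+\frac1D\sum_{v:uv\in J}E_{vv}.
$$
Summing over all vertices $u$ yields $4|J|/\sqrt D\le2\operatorname{tr}E$. Hence $|J|\le\varepsilon\sqrt D\,k\le k/2$, and $C$ contains at least half of $\Delta^*$.

Any $j$ given edges all lie in $\Delta^*$ with probability at most $(e/s)^j$. A union bound over the subsets of $C$ gives (10) with
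$$
\pi=2^{2k}(e/s)^{k/2}=(16e/s)^{k/2}=m^{-\Omega(d/\varepsilon^2)}.
$$

**Case $\alpha=1$, $d=3$.** Take the planar unit vectors $(2^{-i/2},\sqrt{1-2^{-i}})$ for $i=1,\dots,m$. Let $\Delta^*$ be a uniform set of size $k=\lfloor m/2\rfloor$. If $|C|\le k$ and $C$ dominates $\Delta^*$, then comparing traces forces $M(C)=M(\Delta^*)$. The first diagonal coefficient then forces $C=\Delta^*$. So $\pi=1/\binom mk$. ∎

In particular, an algorithm whose number of evaluations is bounded by a fixed polynomial in $m$ and $d$ has worst-case factor $\Omega(d)$. Peeling attains this order with logarithmically many comparisons.

## 5 Related Work

The problem is due to Si and Pei [21]. For general monotone black boxes, Blanc et al. [7] find optimal counterfactuals with a number of queries that is exponential in the size of the counterfactual, and they show that this is necessary. Artelt et al. [2] study the hardness of counterfactual explanations more broadly. Our exponents do not depend on the size of the explanation.

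In data valuation, Y. Yang's and other locality methods are complementary in spirit: for instance, [24] reduces the training needed to compute Shapley values, whereas we reduce the number of values to compare. Diehl and Wilson [12] show that rankings can depend strongly on the choice of utility, which is one reason to want candidates that do not depend on it. Moitra and Rohatgi [17] audit the robustness of least squares in low dimension, for a different objective and with fractional deletions.

The closest algorithmic work concerns experimental design and spectral network design. The methods of [1, 16] round a given fractional solution. Brown et al. [8] combine guessing with rounding to maximize the smallest eigenvalue in fixed dimension. These results optimize a known concave criterion or cover a known target. Condition (1) involves a difference of two values of $f$, so it need not be convex even when $f$ is concave, and it supplies no target. Approximate Pareto sets [19] and spectral sparsifiers [4] do give short descriptions, but they lose a factor in the objective values or in the matrix. Such a loss can undo a reversal.

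For $k=1$ and rank-one entries, Theorem 1(a) is the existence of volumetric spanners [6, 14]. Peeling is familiar from connectivity certificates [18]. Choosing a layer that contains few entries of the unknown solution follows Berman and Karpinski [5]. The terms "fingerprint" and "container" come from [3, 20]. Lemmas 2–5 adapt known techniques, as indicated where they appear. To our knowledge, parts (b) and (c) of Theorem 1, the separation in Lemma 6, and the resulting tight trade-off are new.

## 6 Limitations and Extensions

**Scope.** The realized test loss of a fitted model depends on labels and is generally not monotone in the information matrix. Our results do not cover it, and so they do not directly cover the test-set experiments in [21]. The lower bounds concern black-box utilities, and a particular criterion may be easier. We have not run experiments. Among our methods, peeling is the one suited to large $d$.

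**Other valuation rules.** Lemma 1 uses only that the coalition weights in (1) are nonnegative. This holds for every semivalue, including the Banzhaf value. The same proof covers explanations that only delete entries from $A$, or only copy them to $B$. The candidate lists stay the same.

**Shared entries.** Suppose that $A$'s entries fall into $g$ classes according to which other owners hold them. Place the matrices of each class in a separate diagonal block. Domination then holds within every class, and each coalition of other owners holds either all or none of a class. So Lemma 1 and Corollary 1 remain true with $gd$ in place of $d$.

## 7 Conclusion

For information-matrix utilities on unshared rank-one entries, the worst-case cost of an $\alpha$-approximate counterfactual explanation is $m^{\Theta(d\alpha/(\alpha-1)^2)}$ comparisons in the range of Theorem 3. At factor $3d$, a logarithmic number is enough. The search can be prepared from one owner's features alone, and the explanation that it returns reverses the ranking exactly. It remains open whether similar guarantees hold for label-dependent utilities, and whether they survive arbitrary overlap among owners without a loss in dimension.

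## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming*, 2021.

[2] A. Artelt, M. Olsen, and K. Tierney. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.

[3] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 2015.

[4] J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

[5] P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. *SODA*, 2002.

[6] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. *NeurIPS*, 2023.

[7] G. Blanc, C. Koch, J. Lange, and L.-Y. Tan. A query-optimal algorithm for finding counterfactuals. *ICML*, 2022.

[8] A. Brown, A. Laddha, and M. Singh. Fast algorithms for maximizing the minimum eigenvalue in fixed dimension. *Operations Research Letters*, 2024.

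[9] C. Carlson, A. Kolla, N. Srivastava, and L. Trevisan. Optimal lower bounds for sketching graph cuts. *SODA*, 2019.

[10] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. *APPROX/RANDOM*, 2016.

[11] J. Davis, B. Kulis, P. Jain, S. Sra, and I. Dhillon. Information-theoretic metric learning. *ICML*, 2007.

[12] H. Diehl and A. C. Wilson. Semivalue-based data valuation is arbitrary and gameable. arXiv:2506.12619, 2025.

[13] V. V. Fedorov. Optimal design with bounded density: Optimization algorithms of the exchange type. *Journal of Statistical Planning and Inference*, 1989.

[14] E. Hazan, Z. Karnin, and R. Meka. Volumetric spanners: An efficient exploration basis for learning. *COLT*, 2014.

[15] R. Jia et al. Towards efficient data valuation based on the Shapley value. *AISTATS*, 2019.

[16] L. C. Lau and H. Zhou. A spectral approach to network design. *STOC*, 2020.

[17] A. Moitra and D. Rohatgi. Provably auditing ordinary least squares in low dimensions. *ICLR*, 2023.

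[18] H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse $k$-connected spanning subgraph of a $k$-connected graph. *Algorithmica*, 1992.

[19] C. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[20] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 2015.

[21] M. Si and J. Pei. Counterfactual explanation of Shapley value in data coalitions. *PVLDB* 17(11):3332–3345, 2024. arXiv:2507.01267.

[22] R. H. L. Sim, Y. Zhang, M. C. Chan, and B. K. H. Low. Collaborative machine learning with incentive-aware model rewards. *ICML*, 2020.

[23] X. Xu, Z. Wu, C. S. Foo, and B. K. H. Low. Validation free and replication robust volume-based data valuation. *NeurIPS*, 2021.

[24] X. Yang, H.-W. Chen, M.-S. Chen, and J. Pei. Local Shapley: Model-induced locality and optimal reuse in data valuation. arXiv:2603.03672, 2026. (The first author's initial is misprinted as "Y." in Section 5.)
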